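\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{Pr}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Algorithmic Leveraging with Nearly Square Sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The leverage scores of an $n\times p$ matrix are usually estimated from a random sketch. The standard analysis requires a subspace embedding, and hence order $p/\eps^2$ rows for relative error $\eps$. Ma, Mahoney, and Yu observed empirically that the sketch size matters little, even when a random sign sketch has only $p$ rows.

We prove that the oversampling needed is additive. For every design matrix, a sign sketch with $p+O(\eps^{-2}\log(1/\delta))$ rows estimates any given leverage score to relative error $\eps$ with probability $1-\delta$. The additive term is optimal among all data-independent linear sketches. With $p+O(\eps^{-2}\log n)$ rows all scores are accurate, even if the sketch has only $O(\eps^{-2}\log^4n)$ nonzeros per column. For smaller sketches, down to square ones, we show that the error follows the same chi-square law as for a Gaussian sketch, provided that $p$ and the number of nonzeros per column exceed a power of $\log n$. In that setting a square sketch changes the leading variance of the leveraging estimator by a stochastically bounded factor, and any diverging number of extra rows makes the change negligible.

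The same analysis gives dense and sparse sketches the Gaussian error bounds for sketched least squares and low-rank approximation with logarithmic oversampling. It also extends Edelman's law for the least singular value to their restrictions to an arbitrary subspace.
\end{abstract}

\section{Introduction}

Algorithmic leveraging fits a regression to a small sample of rows, drawn with probabilities determined by the leverage scores~\cite{DMM}. Computing those scores exactly costs as much as the full regression. The method therefore saves time only when they are approximated, and the usual algorithm~\cite{DMMW} does this from a sketch $\Pi X$ of the $n\times p$ design matrix $X$. Its analysis requires $\Pi$ to preserve the length of every vector in the column space of $X$. A data-independent sketch needs order $p/\eps^2$ rows to do so with relative error $\eps$~\cite{NN}.

In their statistical study of leveraging, Ma, Mahoney, and Yu~\cite[Section 5.2]{MMY} ran this algorithm far outside that range. For $p=1000$ they used sign sketches (BFast) and Gaussian sketches (GFast) with between $p$ and $5p$ rows. The quality of the scores depended little on this number, and they suggested keeping it small. The embedding argument cannot support that advice, because a square sketch distorts some lengths by a factor of order $p$ relative to others.

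For Gaussian sketches, a classical Wishart identity does support it. That identity rests on rotation invariance, which sign sketches lack. So do the sparse sketches that can be applied in nearly linear time. For these, the columns of the sketch remain dependent even when $X$ is orthonormal. The scores are also dominated by the smallest singular values of $\Pi X$, which existing comparisons with Gaussian sketches do not resolve when $\Pi X$ is nearly square.

This paper shows that rotation invariance is unnecessary. Let the sketch have $p+k$ rows. Our main result is an analogue of the Johnson--Lindenstrauss lemma for the \emph{inverse} Gram matrix: any fixed quadratic form of $(X^TX)^{-1}$ is recovered with relative error of order $k^{-1/2}$. For dense sketches the bound does not depend on $n$, $p$, or $X$. For sparse sketches, logarithmic factors and a sparsity condition enter, but there is still no condition on $X$. We also prove a matching lower bound, and we find the distribution of the error for small $k$, including $k=0$.

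The proof adds the rows of the sketch one at a time while gradually removing a ridge penalty. The penalty is lowered at the rate that makes the regularized inverse nearly a martingale. It starts at $I/k$, and the penalty is almost exhausted when the last row arrives.

Section~\ref{sec:back} gives the notation and earlier work. Section~\ref{sec:main} states the results, and Section~\ref{sec:disc} discusses their scope. All proofs are in Appendix~\ref{sec:proofs}.

\section{Background, Notation, and Related Work}\label{sec:back}

This section defines the estimators and sketches that we study and reviews what is known about them. Throughout, $c,C>0$ are absolute constants that may change from line to line, and $\|\cdot\|$ is the Euclidean or spectral norm.

\subsection{Leverage Scores and Subsampling Estimators}

Let $X\in\mathbb R^{n\times p}$ have full column rank and rows $x_i^T$, and let $U\in\mathbb R^{n\times p}$ be an orthonormal basis of its column space. Put
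\[
h(x)=x^T(X^TX)^{-1}x .
\]
The leverage scores are $h_{ii}=h(x_i)$. Other choices of $x$ give the variances of least-squares coefficients and predictions, in units of the noise variance.

A weighted subsampling estimator draws $r$ rows with probabilities $\pi_i$ and solves the reweighted least-squares problem. In the terminology of~\cite{MMY}, LEV uses $\pi_i^{Lev}=h_{ii}/p$, and SLEV uses $\alpha\pi_i^{Lev}+(1-\alpha)/n$. By \cite[Lemma 2]{MMY}, the leading contribution of subsampling to the variance of any linear combination of the coefficients has the form
\begin{equation}\label{eq:V}
V(\pi)=\sum_{i:\,h_{ii}>0} a_i/\pi_i,\qquad a_i\ge0 ,
\end{equation}
where the $a_i$ do not depend on $\pi$. This holds both conditionally and unconditionally on the response. The sample size needed for the worst-case guarantees of~\cite{DMM} is instead proportional to $\max_i\pi_i^{Lev}/\pi_i$.

\subsection{Sketched Leverage Scores}

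\begin{definition}
A \emph{sketch} is an $m\times n$ matrix $\Pi$ with independent entries of mean $0$ and variance $1$. It is \emph{dense} if $\E\exp(\Pi_{ti}^2/4)\le2$ for all $t,i$. It is \emph{$s$-sparse} if $m\le 2n$ and $|\Pi_{ti}|\le\sqrt{m/s}$ for all $t,i$. Its \emph{oversampling} is $k=m-p$.
\end{definition}

BFast and GFast use dense sketches, and our $m$ is the $r_1$ of~\cite{MMY}. The main sparse example has entries $\pm\sqrt{m/s}$ with probability $s/(2m)$ each, and $0$ otherwise. It has $s$ nonzeros per column on average. For a failure probability $\delta\in(0,1/2)$, write
\[
L=\log(2/\delta)\ \ \text{(dense case)},\qquad L=\log(2n/\delta)\ \ \text{(sparse case)}.
\]
Define
\[
\tilde h(x)=x^T(X^T\Pi^T\Pi X)^{-1}x,\qquad \tilde\pi_i=\tilde h(x_i)\Big/\sum_j\tilde h(x_j),
\]
with $\tilde h=\infty$ if $\Pi X$ loses rank. If $\Pi X=QR$, the $\tilde h(x_i)$ are the squared row norms of $XR^{-1}$. The algorithm of~\cite{DMMW} estimates these norms with a second, independent projection onto $O(\eps^{-2}\log n)$ coordinates. That step contributes another factor $1\pm\eps$ by the usual Johnson--Lindenstrauss lemma, so we study $\tilde h$ itself.

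For Gaussian $\Pi$ and $x\neq0$, the Wishart identity \cite[Theorem 3.2.12]{Mui} states that
\begin{equation}\label{eq:wishart}
h(x)/\tilde h(x)\sim\chi^2_{k+1}.
\end{equation}

\subsection{Additional Related Work}

The closest result on inverses of non-Gaussian sketches is due to Derezi\'nski, Liao, Dobriban, and Mahoney~\cite{DLDM}. They show that a rescaled sub-Gaussian sketch estimates $(X^TX)^{-1}$ with \emph{bias} $\eps$ when $m\ge C(p+\sqrt p/\eps)$. They obtain a similar result for sparse sketches built from leverage scores. For data-independent sparse sketches, Chenakkod, Derezi\'nski, Dong, and Rudelson~\cite{CDDR} prove that $(1+\theta)p$ rows and $O_\theta(\log^4p)$ nonzeros per column give bounded distortion for fixed $\theta>0$. The asymptotics for sketched least squares in~\cite{DL} likewise keep $m/p$ away from $1$. Error formulas valid for small oversampling are known for Gaussian sketches~\cite{HMT}; see also~\cite{EW} for recent sharp bounds.

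When $U$ spans a coordinate subspace, $\Pi U$ has independent entries. In that case Rudelson and Vershynin~\cite{RV09} found the order of the least singular value for every $k$. Tao and Vu~\cite{TV} proved that Edelman's Gaussian limit law~\cite{Ede} is universal, and Che and Lopatto~\cite{CL} treated matrices with polynomially many nonzeros per column. Anisotropic local laws~\cite{KY} allow a general deterministic factor, but they concern dense entries and spectral parameters away from the origin. We know of no earlier analogue of~\eqref{eq:wishart} for sign or sparse sketches, an arbitrary subspace, and $k=o(p)$.

Several of our ideas have precedents. Moving a spectral shift as rows arrive is the barrier method of~\cite{BSS}, which Srivastava and Vershynin~\cite{SV} applied to random rows. Following a resolvent along a random characteristic appears, in continuous time, in~\cite{vSW}. The use of~\cite{BvH} for sparse sketches follows~\cite{CDDR}. Reducing a square matrix to a small, nearly Gaussian one is the strategy of~\cite{TV}.

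\section{Analysis of Nearly Square Sketches}\label{sec:main}

The results fall into three groups.
\begin{itemize}
\item Section~\ref{sec:add} determines the oversampling needed for relative error $\eps$.
\item Section~\ref{sec:sq} gives the error distribution when there is little or no oversampling.
\item Section~\ref{sec:cons} draws the consequences for regression estimators.
\end{itemize}

\subsection{Additive Oversampling}\label{sec:add}

Our main theorem is proved in Section~\ref{sec:pf1}.

\begin{theorem}\label{thm:main}
Let $\eps\in(0,1)$ and $k\ge C\eps^{-2}L$. Let $\Pi$ be dense, or $s$-sparse with $s\ge C\eps^{-2}L^4$. For every $X$ and every $x\ne0$, with probability at least $1-\delta$,
\[
(1-\eps)\,h(x)\le k\,\tilde h(x)\le(1+\eps)\,h(x)
\qquad\text{and}\qquad
\sigma_{\min}(\Pi U)\ge \frac{ck}{\sqrt m}.
\]
\end{theorem}

\noindent\textbf{Remark.}
By a union bound, $p+O(\eps^{-2}\log n)$ rows and $s=O(\eps^{-2}\log^4n)$ give all $n$ scores with high probability. The sparse sketch is formed in expected time $O(s\cdot\mathrm{nnz}(X))$. When $p\gg\eps^{-2}\log n$, the only matrix to be factored is essentially $p\times p$.

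\medskip\noindent\textbf{Remark.}
The singular value bound has the Gaussian order $\sqrt m-\sqrt p$. For $k\ll p$, even a Gaussian $\Pi U$ has condition number of order $p/k$. The first conclusion therefore cannot hold for all $x$ at once.

\medskip
No other data-independent linear sketch, and no other way of using it, needs less oversampling. The proof is in Section~\ref{sec:pf2}.

\begin{theorem}\label{thm:lower}
Let $\eps<1/4$, $\delta\le1/16$, and $n\ge p+C\eps^{-2}\log(1/\delta)$. Let $\Pi$ have any fixed distribution on $m\times n$ matrices. Suppose that some rule, given $(\Pi,\Pi X,x_n)$, estimates $h_{nn}$ to relative error $\eps$ with probability at least $1-\delta$, for every $X$. Then
\[
m\ge p-1+c\,\eps^{-2}\log(1/\delta).
\]
\end{theorem}

\subsection{Square Sketches}\label{sec:sq}

For bounded $k$ the scores do not concentrate, but their errors still obey~\eqref{eq:wishart}. In the next theorem and in Corollary~\ref{cor:lev}, set $s=p$ if the sketch is dense.

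\begin{theorem}\label{thm:square}
There is an absolute constant $C_0$ with the following property. If $s\ge(\log n)^{C_0}$ and $0\le k\le\log^2n$, then for every $X$ and $x\ne0$,
\[
\sup_{z\ge0}\left|\Pb\big[h(x)/\tilde h(x)\le z\big]-\Pb\big[\chi^2_{k+1}\le z\big]\right|\le Cs^{-c}.
\]
If in addition $k=0$ and $n\to\infty$, then along every sequence of designs and for every $z\ge0$,
\[
\Pb\big[p\,\sigma^2_{\min}(\Pi U)\le z\big]\to1-e^{-z/2-\sqrt z}.
\]
\end{theorem}

\noindent\textbf{Remark.}
Taking $z=0$ shows that a square sketch loses rank with probability at most $Cs^{-c}$. The second statement extends the limit law of~\cite{Ede,TV} to every subspace and to polylogarithmic sparsity. The proof is in Section~\ref{sec:pf3}.

\subsection{Consequences for Regression Estimators}\label{sec:cons}

The variance~\eqref{eq:V} averages over rows, so it needs even less oversampling than Theorem~\ref{thm:main} would suggest. Both corollaries below are proved in Section~\ref{sec:pfcor}.

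\begin{corollary}\label{cor:lev}
Let $n\to\infty$ with $s\ge(\log n)^{C_0}$. The designs and the oversampling $k\ge0$ may vary arbitrarily with $n$. So may the coefficients in~\eqref{eq:V}, provided they are not all zero and do not depend on $\Pi$. Then
\[
\frac{V(\tilde\pi)}{V(\pi^{Lev})}=O_P(1),\qquad
\max_{i:\,h_{ii}>0}\frac{\pi_i^{Lev}}{\tilde\pi_i}=O_P\Big(1+\frac{\log n}{k+1}\Big).
\]
If $k\to\infty$, however slowly, then $V(\tilde\pi)/V(\pi^{Lev})\to1$ in probability. The same statements hold for SLEV with sketched and exact scores.
\end{corollary}

\noindent\textbf{Remark.}
This supports the advice of~\cite{MMY} for every design. A square first sketch costs a bounded factor in the leading variance, and at most a logarithmic factor in the worst-case subsample size.

\medskip
The sketch can also be used directly, with no subsampling.

\begin{corollary}\label{cor:ls}
Let $\eps\in(0,1)$ and $k\ge C\eps^{-4}L$. Let $\Pi$ be dense, or $s$-sparse with $s\ge C\eps^{-4}L^4$. For any $X$ and $y$, let $\tilde\beta$ minimize $\|\Pi(y-X\beta)\|$. With probability at least $1-\delta$,
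\[
\|y-X\tilde\beta\|^2=(1\pm\eps)\Big(1+\frac pk\Big)\min_\beta\|y-X\beta\|^2 .
\]
Next, let $Y\in\mathbb R^{n\times N}$ have best rank-$p$ approximation $Y_p$, and let $P$ project onto the row space of $\Pi Y$. If the hypotheses hold with $\delta/N$ in place of $\delta$, then with probability at least $1-\delta$,
\[
\|Y-YP\|_F^2\le(1+\eps)(1+p/k)\,\|Y-Y_p\|_F^2 .
\]
\end{corollary}

\noindent\textbf{Remark.}
For Gaussian sketches the corresponding factor in expectation is $1+p/(k-1)$; see~\cite{HMT}. Sign and sparse sketches therefore match it already at logarithmic oversampling.

\section{Discussion and Conclusion}\label{sec:disc}

A statistical analysis usually needs a prescribed list of quadratic forms of $(X^TX)^{-1}$. For that purpose the accuracy of a sketch is governed by its residual degrees of freedom $m-p$, whatever the design. This is the number that should be tuned, even when $m/p$ is close to $1$.

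The results have three limitations. The proof of Theorem~\ref{thm:square} gives a large $C_0$ and a small $c$, so that theorem is asymptotic in content. Corollary~\ref{cor:lev} concerns the leading variance terms of~\cite{MMY} and does not bound their Taylor remainder. Finally, we assume independent entries, which excludes Hadamard-based sketches and sketches with exactly $s$ nonzeros in each column.

\appendix
\section{Proofs of the Main Results}\label{sec:proofs}

Let $u_i^T$ be the rows of $U$, let $\omega_t^T$ be the rows of $\Pi$, and set
\[
\xi_t=U^T\omega_t,\qquad A_t=\sum_{j\le t}\xi_j\xi_j^T,\qquad A=A_m .
\]
The $\xi_t$ are independent, with $\E\xi_t\xi_t^T=I$. If $X=UR$, then
\begin{equation}\label{eq:red}
\tilde h(x)/h(x)=v^TA^{-1}v,\qquad v=R^{-T}x/\|R^{-T}x\| .
\end{equation}
We call the unit vectors $u_i/\|u_i\|$, for $u_i\ne0$, the \emph{row directions}. For $Q\succeq0$ put $\Gamma(Q)=\max_iu_i^TQu_i$. This is at most the maximum of $v^TQv$ over row directions. Put $M=\sqrt{m/s}$ in the sparse case and, by convention, $M=0$ in the dense case.

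Dividing $\delta$ by a constant changes $L$ by at most a constant factor. In the sparse case so does dividing it by a fixed power of $n$. We use this in union bounds without comment.

\subsection{Concentration Tools}

\begin{lemma}\label{lem:conc}
Let $Q\succeq0$ be fixed.

\noindent(a) For any row $\xi=\xi_t$ and any $\zeta\ge1$, with probability at least $1-Ce^{-\zeta}$,
\[
|\xi^TQ\xi-\tr Q|\le C\Big(\sqrt{\zeta\tr Q\,\big(\|Q\|+M^2\Gamma(Q)\big)}+\zeta\|Q\|+\zeta^2M^2\Gamma(Q)\Big).
\]
(b) There is an absolute $c_0>0$ for which the following holds. Let $\Xi$ consist of $\ell\ge CL$ of the rows $\xi_t^T$. Suppose $Q\preceq I$, $\tr Q\le c_0\ell$, and $M^2\Gamma(Q)\le\ell/(CL^4)$. Then, with probability at least $1-\delta$, we have $\|\Xi Q^{1/2}\|\le C\sqrt\ell$ and, if $Q$ is a projector, $\|\Xi w\|\ge\frac12\sqrt\ell\,\|w\|$ for all $w$ in its range.
\end{lemma}

\begin{proof}
In the dense case, (a) is the Hanson--Wright inequality~\cite{RV13} together with $\|Q\|_F^2\le\|Q\|\tr Q$. Part (b) follows from two standard bounds, each failing with probability at most $2e^{-c\ell}$. The first is $\|\Xi Q^{1/2}\|\le C(\sqrt{\tr Q}+\sqrt\ell)$ \cite[Theorem 3.2]{RV13}. The second says that the least singular value of $\Xi$ on a fixed $f$-dimensional subspace is at least $\frac34\sqrt\ell-C\sqrt f$ \cite[Theorem 5.39]{Ver}.

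Now take the sparse case, and let $S=UQU^T$. The inequality for second-order $U$-statistics~\cite{GLZ,HR} bounds the off-diagonal part of $\omega^TS\omega$, with probability $1-Ce^{-\zeta}$, by
\[
C\Big(\sqrt\zeta\,\|S\|_F+\zeta\|S\|+\zeta^{3/2}M\max_i\|Se_i\|+\zeta^2M^2\max_{i,j}|S_{ij}|\Big).
\]
Here $|S_{ij}|\le\Gamma(Q)$ and $\|Se_i\|^2\le\Gamma(Q)\|Q\|$. The centered diagonal part has variance at most $M^2\Gamma(Q)\tr Q$ and summands bounded by $M^2\Gamma(Q)$. Bernstein's inequality and the AM--GM inequality give (a).

For (b) we use the spectrum universality theorem of Brailovskaya and van Handel~\cite{BvH}. Let $Z$ be a symmetric $D\times D$ matrix such that $\bar Z=Z-\E Z$ is a sum of independent centered symmetric matrices of norm at most $b$. Put $\sigma^2=\|\E\bar Z^2\|$ and $\sigma_*^2=\sup_{\|v\|=\|w\|=1}\E(v^T\bar Zw)^2$. With probability at least $1-De^{-\zeta}$, the spectrum of $Z$ is within Hausdorff distance
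\[
C\big(\sigma_*\sqrt\zeta+b^{1/3}\sigma^{2/3}\zeta^{2/3}+b\zeta\big)
\]
of the spectrum of an independent Gaussian matrix with the same mean and covariance.

Let $Y$ be $\Xi Q^{1/2}$ restricted to the range of $Q$, and apply the theorem to
\[
Z=\begin{pmatrix}\sqrt\ell\,I&Y\\Y^T&-\sqrt\ell\,I\end{pmatrix},
\]
with one summand for each entry of $\Pi$. Then $D\le3n$, $\sigma^2\le\ell$, $\sigma_*\le1$, and $b^2\le M^2\Gamma(Q)$. For $\zeta$ of order $L$, the distance is at most $\sqrt\ell/20$.

Except with probability $Ce^{-c\ell}$, the Gaussian version of $Y$ has norm at most $3\sqrt\ell$ and, in the projector case, least singular value at least $\frac34\sqrt\ell$. The norm bound follows. In the projector case the negative eigenvalues of $Z$ are exactly $-(\ell+\sigma_i(Y)^2)^{1/2}$. They must be at most $-(\frac54-\frac1{20})\sqrt\ell$, which gives $\sigma_i(Y)\ge\frac12\sqrt\ell$.
\end{proof}

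\subsection{Removing the Ridge Penalty}

For $\kappa>0$ put
\[
\theta=\frac{\kappa}{p+\kappa},\qquad \lambda_t^*=\theta(p+\kappa-t),\qquad \mu_t=\lambda_{\min}(A_t)+\lambda_t^*,\qquad \gamma=\frac{M^2}{p+\kappa}.
\]
Fix $a\in(0,1]$. Call a time $t\le\min(m,p+\kappa)$ \emph{admissible} if $\mu_j\ge a\kappa\theta$ for all $j\le t$. Every $t\le p$ is admissible.

\begin{lemma}\label{lem:flow}
There is a constant $C_a$, depending only on $a$, for which the following holds. Let $\kappa\ge C_a\eps^{-2}L$ and $\gamma\le\eps^2/(C_aL^4)$, and fix $\Theta\succeq0$ with $\tr\Theta=1$. With probability at least $1-\delta$, every admissible $t$ satisfies
\[
\big|\kappa\tr\big(\Theta(A_t+\lambda_t^*I)^{-1}\big)-1\big|\le\eps .
\]
\end{lemma}

\begin{proof}
Constants in this proof may depend on $a$. We may assume that $\eps$ is small, and it suffices to prove the bound $C\eps$.

\emph{Step 1: the process.} Start from $\lambda_0=\kappa$ and define
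\[
B_t=(A_t+\lambda_tI)^{-1},\qquad \tau_t=\frac1{1+\tr B_t},\qquad \lambda_{t+1}=\lambda_t-\tau_t .
\]
The \emph{test matrices} are $\Theta$, $I/p$, and, in the sparse case only, $vv^T$ for every row direction $v$. We track
\[
f_t(T)=\kappa\tr(TB_t)\quad\text{for each test matrix }T,\qquad g_t=\frac{t-p+\lambda_t/\tau_t}{\kappa}.
\]
All of these equal $1$ at $t=0$. Call an admissible $t$ \emph{good} if, at all times $j\le t$, we have $B_j\succ0$ and every tracked quantity lies in $[1-\eps,1+\eps]$.

At a good time, $\tau_t=(1+O(\eps))\theta$ and $\lambda_t=\tau_t(p-t+\kappa g_t)$. Therefore
\begin{equation}\label{eq:lam}
|\lambda_t-\lambda_t^*|\le C\eps(\lambda_t^*+\kappa\theta)\le C\eps\mu_t .
\end{equation}
Thus $B_t$ and $(A_t+\lambda_t^*I)^{-1}$ agree to a factor $1+O(\eps)$ in the semidefinite order. It remains to show that, with probability $1-\delta$, every admissible time is good.

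\emph{Step 2: one increment.} Condition on the first $t$ rows, where $t$ is good. Since $\mu_t\ge\frac a2\theta(p+2\kappa-t)$, there is a constant $C_1$ such that
\[
\tau_t\|B_t\|\le\eta_t:=\frac{C_1}{p+2\kappa-t}\le\frac{C_1}\kappa .
\]
Write $\tau,\eta,B,\xi$ for $\tau_t,\eta_t,B_t,\xi_{t+1}$, and put $\bar B=(A_t+\lambda_{t+1}I)^{-1}=B(I-\tau B)^{-1}$. Then
\begin{equation}\label{eq:bar}
B\preceq\bar B\preceq(1+2\eta)B,\qquad \bar B-B=\tau B\bar B,\qquad \tau M^2\Gamma(\bar B)\le C\gamma .
\end{equation}
The last bound uses $\Gamma(B)\le2/\kappa$ in the sparse case. In particular, $B_{t+1}\succ0$.

Put $\nu=\tau(1+\xi^T\bar B\xi)$ and $W=A_t\bar B^2=\bar B-\lambda_{t+1}\bar B^2$. The Sherman--Morrison formula and the identity $\kappa g_t=\lambda_t+t-\tr(A_tB)$ give
\begin{align*}
f_{t+1}(T)-f_t(T)&=\kappa\tau\tr(TB\bar B)-\frac{\kappa\tau\,\xi^T\bar BT\bar B\xi}{\nu},\\
g_{t+1}-g_t&=\frac{\tau(1+\xi^TW\xi)}{\kappa\nu}-\frac{\tau\big(1+\tr(A_tB\bar B)\big)}{\kappa}.
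\end{align*}
The matrices $A_t,B,\bar B$ commute, so each increment has the form
\begin{equation}\label{eq:inc}
\pm\big(Z/\nu-(1+O(\eta))\,\E Z\big),
\end{equation}
with $Z=\kappa\tau\,\xi^T\bar BT\bar B\xi$ or $Z=\tau(1+\xi^TW\xi)/\kappa$.

In both cases $Z$ is a nonnegative constant plus $\tau\xi^TQ\xi$, where $0\preceq Q\preceq C\bar B$. In the first case this holds because $\bar BT\bar B\preceq\tr(T\bar B)\bar B$. In the second, \eqref{eq:lam} and $\lambda_t^*\ge0$ give $-\lambda_{t+1}\|\bar B\|\le C(\eps+\eta)\le1$, so that $W\preceq2\bar B$.

We also have $\E Z\le C\eta$. In the first case, $\E Z\le\tau\|\bar B\|\,\kappa\tr(T\bar B)$. In the second case with $t\ge p$, we have $\E Z\le C/\kappa\le C\eta$. If instead $t<p$, then $A_t$ is singular, so $\lambda_t=1/\|B\|>0$. Since $A_t$ has at most $t$ positive eigenvalues $\alpha$,
\[
\kappa g_t\ge\lambda_t+\sum_{\alpha>0}\frac{\lambda_t}{\alpha+\lambda_t}\ge\lambda_t\big(1+\tr(A_tB^2)\big).
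\]
Hence $\E Z\le C\tau\|B\|g_t\le C\eta$ here too.

Lemma~\ref{lem:conc}(a) and~\eqref{eq:bar} now show that for every $\zeta\ge1$, with probability at least $1-Ce^{-\zeta}$,
\begin{equation}\label{eq:tails}
Z\le C_2(\zeta\eta+\zeta^2\gamma),\qquad |\nu-1|\le C_2\big(\sqrt{\zeta(\eta+\gamma)}+\zeta\eta+\zeta^2\gamma\big).
\end{equation}

\emph{Step 3: truncation.} Define $Z'=\min(Z,z)/\max(\nu,1/2)$, with $z$ chosen as follows.

In the dense case take $z=\infty$. As $\gamma=0$, \eqref{eq:tails} gives $\E Z^2\le C\eta^2$, $\E(\nu-1)^2\le C\eta$, and $\Pb[\nu<1/2]\le Ce^{-c/\eta}$. By Cauchy--Schwarz, $|\E Z'-\E Z|\le C\eta^{3/2}$. Also $\sum_tCe^{-c/\eta_t}\le Ce^{-c\kappa}\le\delta/2$.

In the sparse case take $z=C_2(\zeta_0\eta+\zeta_0^2\gamma)$, where $\zeta_0$ is a large constant multiple of $L$. Except with probability $Ce^{-\zeta_0}$, we have $Z\le z$ and $|\nu-1|\le C\sqrt{L(\eta+\gamma)}\le1/2$. Integrating the tail of $Z$ gives
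\[
|\E Z'-\E Z|\le C\eta\sqrt{L(\eta+\gamma)}+C(\eta+\gamma)/n .
\]
There are at most $2n$ times and $n+3$ tracked quantities.

In either case, then, with probability at least $1-\delta/2$ we have $Z'=Z/\nu$ at every good time and for every tracked quantity.

If $\eta\ge L\gamma$, then \eqref{eq:tails} and the truncation give $\Pb[Z'>C\zeta\eta]\le Ce^{-\zeta}$ for all $\zeta\ge1$. Otherwise $Z'\le CL^2\gamma$ always. Together with $\E Z'\le C\eta$, both cases yield
\begin{equation}\label{eq:mom}
\E (Z')^j\le j!\,C\eta\,(Cb_t)^{j-1}\quad(j\ge2),\qquad b_t:=\eta_t+L^2\gamma .
\end{equation}

\emph{Step 4: summation.} We have $\sum_t\eta_t^2\le C/\kappa$ and $\sum_t\eta_t^{3/2}\le C/\sqrt\kappa$. In the sparse case also $\sum_t\eta_t\le CL$.

Set $Z'=0$ at times that are not good. By~\eqref{eq:mom} and the maximal Bernstein inequality for martingales, with probability at least $1-\delta/2$ all partial sums of $Z'-\E Z'$, for all tracked quantities, are bounded in absolute value by
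\[
C\Big(\sqrt{L\textstyle\sum_t\eta_tb_t}+L\max_tb_t\Big)\le C\big(\sqrt{L/\kappa}+L^2\sqrt\gamma\big).
\]
The remaining terms in~\eqref{eq:inc} total at most $\sum_t(|\E Z'-\E Z|+C\eta_t^2)$. By Step 3 this obeys the same bound. For $C_a$ large, the two contributions sum to at most $\eps$. So if $t$ is good and $t+1$ is admissible, then $t+1$ is good, and induction completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pf1}

We first bound the least eigenvalue. Let $\ell=\lfloor k/2\rfloor$, $\kappa=c_0\ell/4$, and $\lambda=\lambda_p^*=\kappa^2/(p+\kappa)$. Then $\gamma\le C/s$ in the sparse case. Apply Lemma~\ref{lem:flow} at $t=p$ with accuracy $1/2$. Use $\Theta=I/p$ and, in the sparse case, also each row direction. The matrix $Q=\lambda(A_p+\lambda I)^{-1}$ then satisfies
\[
0\prec Q\preceq I,\qquad \tr Q\le2\kappa,
\]
and in the sparse case $M^2\Gamma(Q)\le 2M^2\lambda/\kappa\le2k/s$.

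Let $F$ project onto the eigenvectors of $A_p$ with eigenvalue at most $\lambda$. Since $F\preceq2Q$, Lemma~\ref{lem:conc}(b) applies to both $Q$ and $F$, with $\Xi$ the next $\ell$ rows.

Take any $w$, and write $w_1=Fw$, $w_2=w-w_1$, and
\[
S^2=w^TA_{p+\ell}w=w^TA_pw+\|\Xi w\|^2 .
\]
Then $\|w_2\|^2\le w_2^TQ^{-1}w_2\le2S^2/\lambda$. It follows that
\[
\tfrac12\sqrt\ell\,\|w_1\|\le\|\Xi w\|+\|\Xi w_2\|\le S+C\sqrt\ell\,S/\sqrt\lambda .
\]
As $\lambda\le\ell$, we get $\|w\|\le CS/\sqrt\lambda$. Therefore
\begin{equation}\label{eq:lmin}
\lambda_{\min}(A_j)\ge ck^2/m\qquad(p+\ell\le j\le m).
\end{equation}
Taking $j=m$ proves the singular value bound.

Now let $\kappa$ be any number in $[k,2k]$. For $j\le p+\ell$ we have $\lambda_j^*\ge\kappa\theta/2$. For larger $j$, \eqref{eq:lmin} gives $\mu_j\ge c\kappa\theta$. So on this event $t=m$ is admissible for an absolute constant $a$. For $\kappa=k$ we have $\lambda_m^*=0$, and Lemma~\ref{lem:flow} gives $|k\,v^TA^{-1}v-1|\le\eps$. By~\eqref{eq:red} this is the first claim. \qed

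\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:pf2}

Let the last row of $X$ be $e_p^T$, and let the other rows form the matrix $[X_0,\ X_0b+\sigma g]$. Here $X_0\in\mathbb R^{(n-1)\times(p-1)}$ and $g$ are standard Gaussian, $b\sim N(0,\rho^2I)$, and all three are independent. The parameter $\sigma$ is either $1$ or $1+4\eps$.

Then $1/h_{nn}$ is distributed as $1+\sigma^2\chi^2_{n-p}$. This equals $(1\pm\eps)\sigma^2(n-p)$ with probability at least $1-\delta$. Since $(1+\eps)/(1-\eps)<1+4\eps$, the assumed rule identifies $\sigma$ with error probability at most $2\delta$ under each hypothesis.

Condition on $\Pi$ and subtract the known contribution of the last row. We may replace the first $n-1$ columns of $\Pi$ by a matrix $\Pi_0$ with the same row space and at most $m$ orthonormal rows. The observation consists of $G=\Pi_0X_0$ and a vector with conditional law $N(0,\rho^2GG^T+\sigma^2I)$.

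As $\rho\to\infty$, the directions in the range of $G$ contribute nothing to the Kullback--Leibler divergence between the two hypotheses, by dominated convergence. There are almost surely at most $(m-p+1)_+$ other directions, and each contributes at most $C\eps^2$. By the Bretagnolle--Huber inequality, the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Hence
\[
4\delta\ge\tfrac12\exp\big(-C\eps^2(m-p+1)_+\big),
\]
and the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:square}}\label{sec:pf3}

We will use one elementary fact. If $Q$ is a symmetric $p\times p$ matrix and $v$ is uniform on the sphere, then
\begin{equation}\label{eq:pz}
\Pb\big[\,|v^TQv|\ge|\tr Q|/(2p)\,\big]\ge c .
\end{equation}
Indeed, Gaussian hypercontractivity and homogeneity give $\E(v^TQv)^4\le81(\E(v^TQv)^2)^2$, and the Paley--Zygmund inequality applies.

We may assume that $s$ is large. Put $d=\lfloor s^{1/104}\rfloor$, and choose $C_0$ so that $d\ge(\log n)^{30}$. Then $k+1\le d^{1/10}$ and $s\le m\le2p$. We use Lemmas~\ref{lem:conc} and~\ref{lem:flow} with failure probability $n^{-4}$. Fix $v$ as in~\eqref{eq:red}, and let $\mathcal V$ consist of $v$ and the row directions.

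\emph{Step 1: the first $p-d$ rows.} Let $H$ consist of the first $p-d$ rows of $\Pi U$. Let $K$ project onto $\ker H$, and put $J=(H^TH)^+$. We claim that, with probability $1-O(d^{-1/5})$, the matrix $H$ has full row rank and
\begin{gather}
\tr J=\big(1+O(d^{-1/5})\big)\frac pd,\qquad v^TJv\le d^{-4/5},\qquad \|J\|_F\le d^{-2/5}\tr J,\label{eq:J}\\
\|Kv\|^2=\big(1+O(d^{-1/5})\big)\frac dp,\qquad
w^T\Big(H^TH+\frac{2d^2}{p+d}I\Big)^{-1}w\le\frac2d\quad(w\in\mathcal V).\label{eq:K}
\end{gather}
The last bound is Lemma~\ref{lem:flow} with $\kappa=d$.

Let $K_j$ be the kernel projector when row $j$ is deleted from $H$, and $K_{jl}$ the one when rows $j$ and $l$ are deleted. The kernel projector of a matrix $S\succeq0$ is at most $\lambda(S+\lambda I)^{-1}$ for every $\lambda>0$. Applying Lemma~\ref{lem:flow} with $\kappa=d$ to the remaining rows gives $w^TK_jw\le Cd/p$ for all $j$ and all $w\in\mathcal V$.

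Since $\tr K_j\ge d+1$, Lemma~\ref{lem:conc}(a) then gives
\[
\Delta_j:=\xi_j^TK_j\xi_j=\big(1+O(d^{-1/5})\big)\tr K_j\qquad\text{for all }j.
\]
Let $\mathcal E$ be the event that these bounds on $w^TK_jw$ and $\Delta_j$ all hold. It has probability $1-O(n^{-2})$. On $\mathcal E$ every $\Delta_j$ is positive, so $H$ has full row rank and $\tr K_j=d+1$.

The columns of $H^+$ are $w_j=K_j\xi_j/\Delta_j$, and $J=\sum_jw_jw_j^T$. Hence $\tr J=\sum_j1/\Delta_j$, which gives the first part of~\eqref{eq:J}. Inverting the $2\times2$ Gram matrix of $K_{jl}\xi_j$ and $K_{jl}\xi_l$ shows that $|w_j^Tw_l|\le|\xi_j^TK_{jl}\xi_l|/(\Delta_j\Delta_l)$ for $j\ne l$. Conditioning on the undeleted rows, we obtain
\[
\E[v^TJv;\mathcal E]\le\frac{Cp}{d^2}\cdot\frac dp=\frac Cd,\qquad
\E[\|J\|_F^2;\mathcal E]\le\frac{Cp}{d^2}+\frac{Cp^2(d+2)}{d^4}\le\frac{Cp^2}{d^3}.
\]
Markov's inequality completes~\eqref{eq:J}.

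Finally, apply Lemma~\ref{lem:flow} with $\kappa=\sqrt d$ and $\eps=d^{-1/5}$. For $\lambda=\kappa(d+\kappa)/(p+\kappa)$ it gives
\[
\lambda v^T(H^TH+\lambda I)^{-1}v=\big(1+O(d^{-1/5})\big)d/p .
\]
The left side differs from $\|Kv\|^2$ by at most $\lambda v^TJv\le2d^{7/10}/p$. This proves~\eqref{eq:K}.

\emph{Step 2: a Gaussian completion.} Fix such an $H$. Replace the last $d+k$ rows of $\Pi U$ by a standard Gaussian matrix $\Xi$, and put $A'=H^TH+\Xi^T\Xi$. Let $N$ be an orthonormal basis of $\ker H$. The matrices $G=\Xi N$ and $\Sigma=I+\Xi J\Xi^T$ are independent, because $JN=0$. For any $w$,
\begin{align*}
w^TA'^{-1}w&=\min\{\|b'\|^2+\|b\|^2:H^Tb'+\Xi^Tb=w\}\\
&=\min\{\|b\|^2+\|J^{1/2}(w-\Xi^Tb)\|^2:G^Tb=N^Tw\}.
\end{align*}
Put $\Phi(w)=\min\{b^T\Sigma b:G^Tb=N^Tw\}$. The triangle inequality gives
\begin{equation}\label{eq:tri}
\big|(w^TA'^{-1}w)^{1/2}-\Phi(w)^{1/2}\big|\le(w^TJw)^{1/2}.
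\end{equation}

Write $\Sigma=(1+\tr J)(I+E)$. By~\eqref{eq:J}, the entries of $E$ have second moments at most $2d^{-4/5}$ in any orthonormal basis determined by $G$. For $w=v$, the feasible vectors $b$ span a space of dimension $k+1$. The compression of $E$ to that space has norm at most $d^{-1/5}$, except with probability $O(d^{-1/5})$.

By~\eqref{eq:wishart} applied to $G$, the smallest feasible value of $\|b\|^2$ is $\|Kv\|^2/\chi$, where $\chi\sim\chi^2_{k+1}$. Also $\chi\le d^{2/5}$ except with probability $O(d^{-1/5})$. Combining \eqref{eq:J}--\eqref{eq:tri}, we find that with probability $1-O(d^{-1/5})$,
\begin{equation}\label{eq:gauss}
v^TA'^{-1}v=\big(1+O(d^{-1/5})\big)/\chi .
\end{equation}
This estimate is uniform in the fixed vector $v$. After averaging over $H$, \eqref{eq:pz} therefore gives
\begin{equation}\label{eq:trace}
\Pb[\tr A'^{-1}>pz]\le C(z^{-1/2}+d^{-1/5}).
\end{equation}

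If $k=0$, then $\max_{\|w\|=1}\Phi(w)=(1+\tr J)\|G^{-1}(I+E)G^{-T}\|$. Given $G$, the expectation of $\|G^{-1}EG^{-T}\|_F^2$ is at most $2d^{-4/5}\|G^{-1}\|_F^4$. Moreover $\|G^{-1}\|_F^2=O_P(d)$, by \eqref{eq:wishart} and~\eqref{eq:pz}. Since $\|J\|=o(p)$, \eqref{eq:tri} yields
\begin{equation}\label{eq:edel}
\|A'^{-1}\|/p=\|G^{-1}\|^2/d+o_P(1).
\end{equation}

\emph{Step 3: restoring the last rows.} Let $\lambda=1/(pd)$. On symmetric matrices use the norm $|Q|=|v^TQv|+\|Q\|_1/p$, where $\|\cdot\|_j$ is the Schatten $j$-norm. Let $\Psi$ be a real function whose first three derivatives are bounded by $D$ in this norm. We claim that, for $H$ as in Step 1,
\begin{equation}\label{eq:lind}
\big|\E\Psi((A+\lambda I)^{-1})-\E\Psi((A'+\lambda I)^{-1})\big|\le CDd^{-4}.
\end{equation}

Exchange the last $d+k$ rows one at a time. Condition on all rows except the one being exchanged, and let $B$ be the inverse of their Gram matrix plus $\lambda I$. Since $B\preceq(H^TH+\lambda I)^{-1}$, \eqref{eq:K} gives $w^TBw\le4d^2$ on $\mathcal V$. As $\tr B=\sum_iu_i^TBu_i$, it follows that $\Gamma(B)\le4d^2$ and $|B|\le8d^2$. Eigenvalue interlacing and $\lambda\|J\|\le1$ give
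\[
T:=\tr B\ge\tfrac12(\tr J-k\|J\|)\ge cp/d .
\]

Adding the row $U^T\omega$ changes $B$ into
\[
B-B^{1/2}\frac{zz^T}{T^{-1}+\|z\|^2}B^{1/2},\qquad z=\sum_i\omega(i)z_i,\qquad z_i=\frac{B^{1/2}u_i}{\sqrt T}.
\]
Here $\sum_i\|z_i\|^2=1$ and $\max_i\|z_i\|^2\le Cd^3/p$. So, for both the original and the Gaussian entries,
\[
\sum_i\E|\omega(i)|^3\|z_i\|^3\le\Lambda:=Cd^{3/2}s^{-1/2}.
\]
We now use Lindeberg's argument: exchange one coordinate at a time and expand to second order. It shows that a function of $z$ with third derivative bounded by $D'$ has expectations differing by at most $CD'\Lambda$ under the two laws.

Put $\rho=s^{-1/8}$ and add $\rho^2$ to the denominator of the fraction above. This changes the fraction by at most $\psi(z)=\rho^2/(\rho^2+\|z\|^2)$ in spectral norm. The modified fraction and $\psi$ both have $i$th derivatives bounded by $C\rho^{-i}$, for $i\le3$.

In the Gaussian case $\|z\|^2$ is a convex combination of $\chi^2_1$ variables, so convexity gives $\E\psi\le C\rho$. In the original case, therefore, $\E\psi\le C(\rho+\rho^{-3}\Lambda)$. Since $|B^{1/2}QB^{1/2}|\le8d^2\|Q\|$, one exchange of rows costs at most
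\[
CD(d^2\rho+d^6\rho^{-3}\Lambda)\le CDd^8s^{-1/8}\le CDd^{-5}.
\]
Summing over the $d+k$ rows proves~\eqref{eq:lind}.

\emph{Step 4: conclusion.} Take $\Psi$ to be a smooth step function of $\tr Q/p$. By \eqref{eq:trace} and~\eqref{eq:lind}, $\tr(A+\lambda I)^{-1}\le2p\sqrt d$ with probability $1-O(d^{-1/5})$. On this event $\lambda\|(A+\lambda I)^{-1}\|\le2d^{-1/2}$. Hence $A$ is invertible, and $A^{-1}$ agrees with $(A+\lambda I)^{-1}$ to a factor $1+O(d^{-1/2})$ in the semidefinite order. The same holds for $A'$.

Next take $\Psi$ to be a smooth step function of $v^TQv$ with width $1/d$, so that $D\le Cd^3$. The densities of $\log\chi$ and $1/\chi$ are bounded by $C(k+1)^{1/2}$ and $C(k+1)^{3/2}$, respectively. Thus \eqref{eq:gauss} and~\eqref{eq:lind} show that the distribution functions of $v^TA^{-1}v$ and $1/\chi$ differ uniformly by at most $Cd^{-1/10}$. This proves the first claim.

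For the second claim, fix an even integer $j$ and take $\Psi(Q)=\varphi(\tr[(Q/p)^j])$, with $\varphi$ a fixed smooth step function. Its derivatives vanish unless $\|Q/p\|_j$ is bounded, so $D$ depends only on $j$ and $\varphi$. Hence the L\'evy distance between the laws of $\|A^{-1}/p\|_j$ and $\|A'^{-1}/p\|_j$ tends to zero.

For $Q\succeq0$ we have
\[
\|Q\|\le\|Q\|_j\le\|Q\|^{1-1/j}(\tr Q)^{1/j}\le\|Q\|+\tr Q/j .
\]
Both $\tr A^{-1}/p$ and $\tr A'^{-1}/p$ are $O_P(1)$, by the first claim, \eqref{eq:pz}, and~\eqref{eq:trace}. Let $n\to\infty$ and then $j\to\infty$. By~\eqref{eq:edel}, $p\,\sigma^2_{\min}(\Pi U)$ has the same limit law as $d\,\sigma^2_{\min}(G)$. By Edelman's theorem~\cite{Ede}, that law has distribution function $1-e^{-z/2-\sqrt z}$. \qed

\subsection{Proofs of the Corollaries}\label{sec:pfcor}

\begin{proof}[Proof of Corollary~\ref{cor:lev}]
If $k>\log^2n$, apply Theorem~\ref{thm:main} to every nonzero row, with $\delta=n^{-2}$ and $\eps=C(\log n)^{-1/2}$. All the claims follow.

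Suppose $k\le\log^2n$, and put $D_i=h_{ii}/\tilde h(x_i)$. Since $\sum_i\tilde h(x_i)=\tr A^{-1}$,
\[
\frac{\pi_i^{Lev}}{\tilde\pi_i}=\frac{D_i}{k+1}\,S,\qquad S=\frac{(k+1)\tr A^{-1}}{p}.
\]
Theorem~\ref{thm:square} and~\eqref{eq:pz}, applied to $Q=(k+1)A^{-1}-I$, give
\[
\Pb[|S-1|>2z]\le C\,\Pb\big[\,|(k+1)/\chi^2_{k+1}-1|\ge z\,\big]+o(1).
\]
So $S=O_P(1)$, and $S\to1$ in probability if $k\to\infty$.

Appending rows to $\Pi$ can only increase $D_i$. Append $\lceil C\log n\rceil$ independent rows of the same type and apply Theorem~\ref{thm:main}. This shows that $\max_iD_i\le\bar D:=C(k+\log n)$ with probability $1-o(1)$, which proves the bound on the maximum.

The error in Theorem~\ref{thm:square} is at most $Cd^{-1/10}\le C(\log n)^{-3}$. Hence, uniformly in $i$,
\[
\E\Big[\Big|\frac{D_i}{k+1}-1\Big|;\,D_i\le\bar D\Big]\le\sqrt{\frac2{k+1}}+o(1).
\]
By Markov's inequality, any fixed convex combination of the numbers $|\pi_i^{Lev}/\tilde\pi_i-1|$ is $O_P(1)$, and it is $o_P(1)$ if $k\to\infty$. The combination with weights proportional to $a_i/\pi_i^{Lev}$ bounds $|V(\tilde\pi)/V(\pi^{Lev})-1|$.

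Mixing both distributions with the uniform distribution moves each ratio toward $1$. This gives the claims for SLEV.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ls}]
If the least-squares residual $\hat e$ is zero, the claim follows from the rank statement in Theorem~\ref{thm:main}. Otherwise let $U$ be an orthonormal basis for the span of $X$ and $y$, and put $v=U^T\hat e/\|\hat e\|$. The dimension is now $p'=p+1$, and the oversampling is $k'=k-1$.

The residuals $y-X\beta$ are exactly the vectors $\|\hat e\|Uw$ with $v^Tw=1$. Minimizing $w^TAw$ under this constraint gives
\[
\frac{\|y-X\tilde\beta\|^2}{\|\hat e\|^2}=\frac{v^TA^{-2}v}{(v^TA^{-1}v)^2}.
\]
Apply Lemma~\ref{lem:flow} at $t=m$ with accuracy $\eps^2$, first with $\kappa=k'$ and then with $\kappa=(1+\eps)k'$. Section~\ref{sec:pf1} shows that $m$ is admissible in both cases. In the second case $\lambda:=\lambda_m^*=(1+O(\eps))\,\eps k'^2/m$, which is at most $C\eps\lambda_{\min}(A)$ by~\eqref{eq:lmin}. Therefore
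\[
(1+O(\eps))\,\lambda\,v^TA^{-2}v=v^TA^{-1}v-v^T(A+\lambda I)^{-1}v=(1+O(\eps))\,\frac{\eps}{k'} .
\]
So $v^TA^{-2}v=(1+O(\eps))m/k'^3$, and the ratio above is $(1+O(\eps))m/k$. Rescaling $\eps$ proves the first claim.

For the second claim we use the reduction of Sarl\'os~\cite{Sar}. Let $X$ consist of $p$ leading left singular vectors of $Y$, and apply the first claim to each column of $Y$. The fitted matrix $X(\Pi X)^+\Pi Y$ has its rows in the row space of $\Pi Y$, so its error is at least that of $YP$.
\end{proof}

\end{document}
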